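\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lma}{Lemma}
\newtheorem{coro}{Corollary}
\newtheorem{prp}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\mc}{\mathcal}
\newcommand{\ch}{\mathrm{CH}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ZR}{Z_{\mathrm R}}
\newcommand{\ZD}{Z_{\mathrm D}}
\newcommand{\NP}{\mathsf{NP}}
\newcommand{\RP}{\mathsf{RP}}
\newcommand{\eps}{\varepsilon}

\title{Tight Approximation of Randomized Minmax Regret\\ for NP-Hard Maximization Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mastin, Jaillet and Chin asked whether an approximation algorithm for an NP-hard problem can be turned into one for its randomized minmax regret version. We answer this question for 0-1 maximization problems with nonnegative weights. Call a mixed strategy $(\rho,\beta)$-robust if, under every admissible weight vector, its expected value is at least $\rho$ times the optimum minus $\beta$ times the minmax expected regret, up to an arbitrarily small additive error. Any $\alpha$-approximation algorithm that accepts all nonnegative weights yields an $(\alpha^2,\alpha)$-robust strategy under interval uncertainty, and an $(\alpha^2/(1-(1-\alpha)^k),\alpha)$-robust strategy under $k$ scenarios. Unless $\NP=\RP$, neither value of $\rho$ can be improved in general, whatever the constant $\beta$. Under the same assumption we determine the best $\rho$ for maximum coverage at every relative interval width. It equals $1-1/e$ up to width $1/(e-1)$, and then decreases to $(e-1)/(e+1)\approx0.462$ for unrestricted intervals. For unrestricted intervals, no positive $\rho$ is attainable without randomization unless $\mathsf P=\NP$.
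\end{abstract}

\section{Introduction}

The weights in a combinatorial optimization problem are often known only to lie in intervals, or to come from a list of scenarios. The minmax regret criterion then asks for a solution whose worst shortfall from the optimum in hindsight is as small as possible. Mastin, Jaillet and Chin \cite{mjc} let the optimizing player use a mixed strategy, whose realization is hidden from the adversary who picks the weights. They proved that this randomized problem can be solved in polynomial time whenever the problem with known weights, the \emph{nominal problem}, can.

They left open what happens when the nominal problem is NP-hard and has only an $\alpha$-approximation algorithm. The difficulty is that both players now face a hard problem. The optimizing player cannot find the best solutions, and also cannot tell which weights will cause regret, because regret is measured against optima that cannot be computed.

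We settle the question for maximization problems with nonnegative weights. A multiplicative guarantee on the regret itself is impossible, since with a single scenario it would solve the nominal problem exactly. Following Ganesh, Maggs and Panigrahi \cite{gmp}, we therefore use two parameters. We seek a random solution $T$ with
\[
\E\,c(T)\ \ge\ \rho\,F^*(c)-\beta\,\ZR\qquad\text{for every admissible weight vector }c,
\]
where $F^*(c)$ is the nominal optimum and $\ZR$ is the minmax expected regret. An optimal mixed strategy has $\rho=\beta=1$. We obtain the following guarantees in polynomial time, up to an arbitrarily small additive error. Here \emph{width $w$} means that each upper bound is at most $1+w$ times the corresponding lower bound.

\begin{center}
\renewcommand{\arraystretch}{1.6}
\begin{tabular}{llcc}
\hline
Nominal problem & Uncertainty & $\rho$ & $\beta$\\
\hline
any with an $\alpha$-approximation & $k$ scenarios & $\frac{\alpha^2}{1-(1-\alpha)^k}$ & $\alpha$\\
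any with an $\alpha$-approximation & intervals & $\alpha^2$ & $\alpha$\\
maximum coverage & intervals of width $w$ & $\min\big\{1-\frac1e,\ \frac{1+(e-1)w}{1+(e+1)w}\big\}$ & $1$\\
maximum coverage & intervals & $\frac{e-1}{e+1}$ & $\frac{e-1}{e+1}$\\
\hline
\end{tabular}
\end{center}

Unless $\NP=\RP$, no entry in the $\rho$ column can be increased, even if $\beta$ is replaced by an arbitrary constant. In the second and fourth rows, $\beta$ is also the least possible for the stated $\rho$.

The first two rows use the nominal algorithm as a black box and need no relaxation or further structure. They show that the general price of regret robustness under intervals is to square the approximation factor. The last two rows show that a classical problem can have a threshold strictly between $\alpha^2$ and $\alpha$. The threshold is not determined by $\alpha$: a variant of maximum coverage with the same nominal factor $1-1/e$ has threshold exactly $(1-1/e)^2$. Finally, randomization matters more here than for polynomial solvable problems, where it gains at most a factor of two under intervals \cite{mjc}. For maximum coverage with unrestricted intervals, it is NP-hard to find a single solution with any $\rho>0$.

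After a review of related work, Section~\ref{sec:def} gives definitions. Sections~\ref{sec:scen} and~\ref{sec:int} present the algorithms for discrete scenarios and for intervals. Section~\ref{sec:hard} proves the matching hardness results, and Section~\ref{sec:conc} concludes.

\subsection{Related Work}

For polynomial solvable problems with interval data, Kasperski and Zieli\'nski \cite{kz} showed that optimizing for the midpoint weights approximates the deterministic minmax regret within a factor of two. Gilbert and Spanjaard \cite{gs} gave a double oracle method for the randomized problem of \cite{mjc}. These results need an exact nominal solver.

The closest work is that of Ganesh, Maggs and Panigrahi \cite{gmp}. They introduced the two-parameter guarantee and attained constant parameters for the traveling salesman and Steiner tree problems. Klasing, M\"omke and Naquin \cite{kmn} extended their method to a class of local search algorithms and applied it to weighted $k$-set cover, which they describe as the third NP-hard problem known to have such a guarantee. Both papers concern minimization and deterministic solutions. They require a relaxation with bounded integrality gap, together with properties of the nominal algorithm beyond its approximation factor. We take from \cite{gmp} the idea of separating the regret constraints approximately, by running a nominal algorithm on derived weights.

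Mixed strategies have also been combined with approximation algorithms for the worst-case \emph{value} objective, by Kawase and Sumita \cite{ks}, Elbassioni \cite{elb} and Wilder \cite{wilder}, among others. That objective does not involve the optimum in hindsight. Wilder's factor $(1-1/e)^2$ has a different source from our square, and he improves it to $1-1/e$ given a stronger oracle for the adversary.

Several tools are borrowed. Lemma~\ref{lma:cv} is the decomposition method of Carr and Vempala \cite{cv} and Lavi and Swamy \cite{ls}. Optimizing directly over the concave rounding function $1-e^{-s}$ is an idea of Dughmi, Roughgarden and Yan \cite{dry}. The hardness proofs use the isolation theorem of Valiant and Vazirani \cite{vv}, a pruning argument familiar from the study of approximable sets \cite{bks}, and Feige's theorem on coverage \cite{feige} in the form given by Ezra, Feldman and Schlesinger \cite{efs}.

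\section{Definitions}\label{sec:def}

Let $E=\{1,\dots,n\}$ be a set of items and $\mc F$ a nonempty family of feasible subsets. Let $\mc X\subseteq\{0,1\}^n$ be the set of their characteristic vectors, with convex hull $\ch(\mc X)$. For weights $c\ge0$, write $c(T)=\sum_{j\in T}c_j$. The nominal problem is
\[
F^*(c):=\max_{x\in\mc X}c\cdot x .
\]
This is the model of \cite{mjc} with nonpositive costs. The letter $e$ always denotes Euler's number.

An \emph{$\alpha$-approximation algorithm}, for $0<\alpha\le1$, is a deterministic polynomial time algorithm $\mc A$ that maps each rational $d\ge0$ to a vector $\mc A(d)\in\mc X$ with $d\cdot\mc A(d)\ge\alpha F^*(d)$. We treat $\alpha$ as rational. A constant such as $1-1/e$ can be replaced by a close rational lower bound, and the difference is absorbed by the error $\eps$ below. Running $\mc A$ on the unit vectors identifies the items that lie in no feasible set, and we delete them.

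The weights lie in an uncertainty set $\mc C\subseteq\R^n_{\ge0}$, which is either a finite list or a box with rational data. A \emph{mixed strategy} is a distribution on $\mc F$. Its \emph{marginal vector} $p\in\ch(\mc X)$ records the probability of each item, so its expected value is $c\cdot p$. The deterministic and randomized minmax regrets are
\[
\ZD:=\min_{x\in\mc X}\max_{c\in\mc C}\big(F^*(c)-c\cdot x\big),\qquad
\ZR:=\min_{p\in\ch(\mc X)}\max_{c\in\mc C}\big(F^*(c)-c\cdot p\big).
\]
Throughout, $p^*$ is a minimizer in the second problem. It is unknown to the algorithms and satisfies
\begin{equation}\label{eq:pstar}
c\cdot p^*\ge F^*(c)-\ZR\qquad\forall c\in\mc C .
\end{equation}

\begin{definition}
Let $\rho,\beta\ge0$. An algorithm is \emph{$(\rho,\beta)$-robust} if, given an instance and $\eps>0$, it runs in time polynomial in the input size and $\log(1/\eps)$ and outputs a random $T\in\mc F$ with
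\[
\E\,c(T)\ge\rho F^*(c)-\beta\ZR-\eps\qquad\forall c\in\mc C .
\]
\end{definition}

Since $\ZR\le\ZD$, the guarantee also holds with $\ZD$ in place of $\ZR$. Since weights are nonnegative, a $(\rho,\beta)$-robust algorithm is $(\lambda\rho,\lambda\beta)$-robust for every $\lambda\in[0,1]$.

\section{Discrete Scenario Uncertainty}\label{sec:scen}

We first develop a search procedure that serves both types of uncertainty, and then apply it to scenarios. Standard facts about the ellipsoid method are taken from \cite{gls}.

\subsection{Recovering a Mixed Strategy}

We cannot test membership in $\ch(\mc X)$. The following weaker test is enough.

\begin{lma}\label{lma:cv}
Given an $\alpha$-approximation algorithm and a rational $p\in[0,1]^n$, one can find in polynomial time either a mixed strategy with marginal vector $q\ge\alpha p$, or a vector $d\ge0$ with $d\cdot p>F^*(d)$.
\end{lma}
\begin{proof}
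Apply the ellipsoid method to the following system in $(d,t)\in\R^n\times\R$:
\[
d\ge0,\qquad \alpha\,d\cdot p\ge t+1,\qquad d\cdot x\le t\quad\forall x\in\mc X .
\]
At a point that satisfies the first two conditions, test only the constraint of $x=\mc A(d)$. If it holds, then $\alpha F^*(d)\le t<\alpha\,d\cdot p$, and we return $d$.

If this never happens, the method ends with a set $\mc X'\subseteq\mc X$ of polynomial size whose constraints already make the system infeasible. By scaling, no $d\ge0$ has $\alpha\,d\cdot p>\max_{x\in\mc X'}d\cdot x$. Hence $\alpha p\in\ch(\mc X')-\R^n_{\ge0}$, and a linear program over $\mc X'$ gives the mixed strategy.
\end{proof}

\begin{lma}\label{lma:search}
Assume an $\alpha$-approximation algorithm. Suppose that for each rational $p\in[0,1]^n$ one can compute in polynomial time an affine function $h_p$ with $h_p(p^*)\le\theta$, whose gradient has $\ell_1$-norm at most a given $H\ge1$. The number $\theta$ need not be known. Then, in time polynomial in the input size and $\log(H/\eps)$, one can find $p\in[0,1]^n$ with $h_p(p)\le\theta+\eps$, together with a mixed strategy whose marginal vector is at least $\alpha p$.
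\end{lma}
\begin{proof}
Let $P$ be the set of nonnegative vectors dominated by a point of $\ch(\mc X)$. It is convex and contains zero and all unit vectors. With $\eta=\min\{1,\eps/H\}$, it therefore contains the cube
\[
B=(1-\eta)p^*+\eta\,[0,1/n]^n .
\]
Every $p'\in B$ has $\|p'-p^*\|_\infty\le\eta$, so $h_p(p')\le\theta+\eps$ for all $p$.

Run the central-cut ellipsoid method from a ball containing $[0,1]^n$. If the current center $p$ lies outside $[0,1]^n$, cut with a violated bound. Otherwise apply Lemma~\ref{lma:cv}. If it returns $d$, keep the halfspace $\{p':d\cdot p'\le d\cdot p\}$, which contains $P$. If it returns a mixed strategy, record $p$ and keep $\{p':h_p(p')\le h_p(p)\}$. Should $h_p$ be constant, we can return this $p$ at once.

After polynomially many steps the ellipsoid has volume below $(\eta/n)^n$, so some $p'\in B$ has been cut off. Only a cut at a recorded point $p$ can do this, and then $h_p(p)<h_p(p')\le\theta+\eps$. Return the recorded point with the least value of $h_p(p)$.
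\end{proof}

\subsection{Optimizing Player}

Let $\mc C=\{c^1,\dots,c^k\}$ and define
\[
\alpha_k:=\frac{\alpha^2}{1-(1-\alpha)^k}.
\]
Thus $\alpha_1=\alpha$, and $\alpha_k$ decreases to $\alpha^2$. Put $v_i=c^i\cdot\mc A(c^i)$, so that $v_i\le F^*(c^i)\le v_i/\alpha$. For a candidate marginal vector $p$, let
\[
z(p):=\max\Big\{0,\ \max_h\,(v_h-c^h\cdot p)\Big\},\qquad
o_i(p):=\min\big\{v_i/\alpha,\ c^i\cdot p+z(p)\big\}.
\]
The first quantity is the regret of $p$ that we can observe. The second is the largest optimum in scenario $i$ consistent with that regret. The algorithm finds one candidate for each scenario, sorts the candidates by observed regret, and mixes them with geometrically decreasing probabilities.

\begin{thm}\label{thm:scen}
For discrete scenario uncertainty with $k$ scenarios, every nominal problem with an $\alpha$-approximation algorithm has an $(\alpha_k,\alpha)$-robust algorithm. Its running time is polynomial also in $k$.
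\end{thm}
\begin{proof}
For each $i$, consider
\[
G_i(p):=\alpha z(p)-\alpha_k o_i(p)
=\max\big\{\alpha z(p)-\alpha_kv_i/\alpha,\ \ (\alpha-\alpha_k)z(p)-\alpha_k\,c^i\cdot p\big\}.
\]
Since $\alpha\ge\alpha_k$, this is a maximum of $2k+2$ explicit affine functions. By \eqref{eq:pstar} we have $z(p^*)\le\ZR$, and both terms of the maximum are at most $\alpha\ZR-\alpha_kF^*(c^i)$ at $p^*$. Apply Lemma~\ref{lma:search}, taking for $h_p$ an affine piece that attains the maximum at $p$. We obtain a vector $p^i$ and a mixed strategy with marginal vector $q^i\ge\alpha p^i$. Writing $z_i=z(p^i)$ and $o_i=o_i(p^i)$, we have
\begin{equation}\label{eq:score}
\alpha_ko_i-\alpha z_i\ \ge\ \alpha_kF^*(c^i)-\alpha\ZR-\eps .
\end{equation}

Renumber the scenarios so that $z_1\le\dots\le z_k$. Let $t_i=(\alpha_k/\alpha)(1-\alpha)^{i-1}$ and $S_i=t_1+\dots+t_i$, with $S_0=0$. Summing the geometric series gives
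\[
S_k=1,\qquad t_i+\alpha S_{i-1}=\alpha_k/\alpha .
\]
Play the $i$th mixed strategy with probability $t_i$, and let $q=\sum_it_iq^i$.

Fix a scenario $i$. By definition $c^i\cdot p^i\ge o_i-z_i$. For $h<i$ we have $c^i\cdot p^h\ge v_i-z_h\ge\alpha o_i-z_i$, and for $h>i$ we have $c^i\cdot p^h\ge0$. Therefore
\[
c^i\cdot q\ \ge\ \alpha\big[(t_i+\alpha S_{i-1})\,o_i-S_iz_i\big]\ \ge\ \alpha_ko_i-\alpha z_i ,
\]
and \eqref{eq:score} completes the proof.
\end{proof}

\section{Interval Uncertainty}\label{sec:int}

Now let $\mc C=\mc I:=\{c:c^-\le c\le c^+\}$, where $c^-\ge0$, and put $\Delta=c^+-c^-$. The instance has \emph{width} at most $w$ if $\Delta\le wc^-$. The value $w=\infty$ means that there is no restriction.

\subsection{Optimizing Player}

The box has exponentially many vertices, so we cannot estimate an optimum for each of them. We use instead the derived weights of \cite{mjc}, which for maximization are
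\[
d(p)_j:=c_j^-+\Delta_j(1-p_j),\qquad p\in[0,1]^n .
\]
These weights are nonnegative. For $x\in\mc X$, the quantity $c\cdot(x-p)$ is largest when $c_j=c_j^+$ for $x_j=1$ and $c_j=c_j^-$ for $x_j=0$. Hence
\begin{equation}\label{eq:derived}
\max_{c\in\mc I}\ c\cdot(x-p)=d(p)\cdot x-c^-\cdot p .
\end{equation}
Taking $p=p^*$ and averaging over $x$ gives
\begin{equation}\label{eq:lower}
d(p^*)\cdot q-c^-\cdot p^*\le\ZR\qquad\forall q\in\ch(\mc X).
\end{equation}

\begin{thm}\label{thm:int}
For interval uncertainty, every nominal problem with an $\alpha$-approximation algorithm has an $(\alpha^2,\alpha)$-robust algorithm.
\end{thm}
\begin{proof}
Let $h_p(p')=d(p')\cdot\mc A(d(p))-c^-\cdot p'$. This function is affine in $p'$, its gradient has $\ell_1$-norm at most $\sum_jc_j^+$, and $h_p(p^*)\le\ZR$ by \eqref{eq:lower}. Lemma~\ref{lma:search} gives a vector $p$ with $h_p(p)\le\ZR+\eps$ and a mixed strategy with marginal vector $q\ge\alpha p$. By the guarantee of $\mc A$,
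\[
\alpha F^*(d(p))\le c^-\cdot p+\ZR+\eps .
\]
For any $c\in\mc I$, equation \eqref{eq:derived} implies $F^*(c)\le F^*(d(p))+(c-c^-)\cdot p$. The last term is nonnegative and $\alpha\le1$, so
\[
\alpha F^*(c)\ \le\ c^-\cdot p+\ZR+\eps+(c-c^-)\cdot p\ =\ c\cdot p+\ZR+\eps .
\]
Thus $c\cdot q\ge\alpha\,c\cdot p\ge\alpha^2F^*(c)-\alpha\ZR-\eps$.
\end{proof}

\begin{coro}
If the nominal problem has a polynomial time approximation scheme, as knapsack does, then it has a $(1-\delta,1)$-robust algorithm for every fixed $\delta\in(0,1)$, under either type of uncertainty.
\end{coro}
\begin{proof}
Apply Theorems~\ref{thm:scen} and~\ref{thm:int} with $\alpha\ge1-\delta/2$.
\end{proof}

\subsection{Coverage Problems}

In a \emph{coverage problem} we are given $K$ families of subsets of $E$, with characteristic vectors $\mc X_1,\dots,\mc X_K$. Linear functions can be optimized over each family in polynomial time. A feasible set is a union of $K$ sets, one from each family. In \emph{maximum coverage}, all the families are the same explicit list. Other examples are unions of $K$ matchings, or of $K$ paths in an acyclic network.

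We use the relaxation
\[
L:=\big\{s\in[0,1]^n:\ s\le p^1+\dots+p^K\text{ for some }p^h\in\ch(\mc X_h)\big\}\ \supseteq\ \ch(\mc X).
\]
By the equivalence of optimization and separation \cite{gls}, we can optimize over $L$. For rational $s\in L$ we can also find the vectors $p^h$ and write each as a mixed strategy. Sampling these strategies independently covers item $j$ with probability $1-\prod_h(1-p^h_j)$. Put $g(s):=1-e^{-s}$, applied coordinatewise to vectors. We conclude that
\begin{equation}\label{eq:round}
\text{each }s\in L\text{ yields a mixed strategy with marginal vector at least }g(s).
\end{equation}

This rounding loses a factor $1-1/e$ at $s_j=1$, but almost nothing when $s_j$ is small. The next lemma makes use of that difference. Define
\[
\rho_w:=\min\Big\{1-\frac1e,\ \frac{1+(e-1)w}{1+(e+1)w}\Big\},\qquad
\mu_w:=\max\Big\{0,\ \frac{(e-1)w-1}{1+(e+1)w}\Big\},
\]
with limits $\rho_\infty=\mu_\infty=(e-1)/(e+1)$. In both definitions the second expression applies exactly when $w\ge1/(e-1)$.

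\begin{lma}\label{lma:diag}
Let $\rho=\rho_w$ and $\mu=\mu_w$, and put
\[
\xi(s)=(\rho+\mu)s-(1+\mu)g(s),\qquad \zeta(s)=s\,(\rho-g(s))^+-\mu(1-s)g(s).
\]
If the instance has width at most $w$, then $c_j^-\xi(s)+\Delta_j\zeta(s)\le0$ for all $j\in E$ and $s\in[0,1]$.
\end{lma}
\begin{proof}
We may assume $w\ge1/(e-1)$, since smaller widths have the same $\rho$ and $\mu$. For finite $w$ it suffices to prove $\xi\le0$ and $\xi+w\zeta\le0$. Dividing the latter by $w$ and letting $w\to\infty$ then gives $\xi,\zeta\le0$ for $w=\infty$.

Direct substitution shows that
\[
\rho+\mu=(1+\mu)(1-1/e),\qquad 1-\rho=w(\rho-\mu).
\]
By concavity $g(s)\ge(1-1/e)s$, so the first identity gives $\xi\le0$. If $g(s)\ge\rho$, then $\zeta(s)\le0$ and we are done. Otherwise let $\Gamma=1+\mu+w\mu$. The second identity gives $\Gamma=\rho+\mu+w\rho$, and hence
\[
\xi(s)+w\zeta(s)=\Gamma\big[s-(1+\kappa s)g(s)\big],\qquad
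\kappa=\frac{w(1-\mu)}{\Gamma}=\frac{2(1+w)}{2e-1+(e-1)w}\ge\frac1{e-1}.
\]
The function $s/g(s)=s/2+(s/2)\coth(s/2)$ is convex, because $(x\coth x)''=2(x\coth x-1)/\sinh^2x\ge0$. It tends to $1$ as $s\to0$ and equals $1+1/(e-1)$ at $s=1$. Thus $s/g(s)\le1+\kappa s$ on $(0,1]$, as required.
\end{proof}

To obtain the best $\beta$ for unrestricted intervals, we need a version with two variables.

\begin{lma}\label{lma:off}
Let $\rho=\rho_\infty$, let $p,s\in[0,1]$, and let $r=(2p+s)/3$. Then
\[
\rho s-g(r)\le\rho\,(g(s)-p),\qquad s\,(\rho-g(r))^+\le\rho\,(1-p)g(s).
\]
\end{lma}
\begin{proof}
We use $\rho<0.47$, $g(2/3)>0.48$ and $g(1/3)>0.28$.

The function $g(r)+\rho(g(s)-p-s)$ is concave in $(p,s)$. At the corners $(0,0)$, $(1,1)$, $(1,0)$ and $(0,1)$ its values are $0$, $0$, $g(2/3)-\rho$ and $g(1/3)-\rho/e$. These are nonnegative, which proves the first inequality.

In the second inequality the right side is nonnegative, so we may drop the positive part. The left side is then convex in $p$ and the right side is affine, so it suffices to check $p\in\{0,1\}$. For $p=1$ we have $g(r)\ge g(2/3)>\rho$. For $p=0$ we have
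\[
\rho\,(s-g(s))\le\rho s^2/2\le s^2g(1/3)\le s\,g(s/3). \qedhere
\]
\end{proof}

\begin{thm}\label{thm:cov}
For interval uncertainty, every coverage problem has
\begin{enumerate}
\item[(i)] a $(\rho_w,1)$-robust algorithm on instances of width at most $w$, for each rational $w\ge0$ and for $w=\infty$;
\item[(ii)] a $(\rho_\infty,\rho_\infty)$-robust algorithm on all instances.
\end{enumerate}
\end{thm}
\begin{proof}
Let $\rho=\rho_w$ and $\mu=\mu_w$, with $w=\infty$ in part (ii). For $r,s\in L$ define
\begin{align*}
\Psi(r,s)&:=\sum_{j\in E}\Big[c_j^-\big(\rho s_j-g(r_j)\big)+\Delta_js_j\big(\rho-g(r_j)\big)^+\Big],\\
\Phi(r,s)&:=\Psi(r,s)-\mu\big[d(s)\cdot g(r)-c^-\cdot s\big].
\end{align*}
Maximizing one coordinate at a time shows that
\begin{equation}\label{eq:psi}
\Psi(r,x)=\max_{c\in\mc I}\ c\cdot\big(\rho x-g(r)\big)\qquad\forall x\in\mc X .
\end{equation}

Both $\Psi$ and $\Phi$ are convex in $r$ and affine in $s$, so the minimax theorem applies to them on $L\times L$. For either function, the maximum over $s\in L$ is a convex Lipschitz function of $r$. It can be evaluated to any precision by one linear optimization over $L$. The ellipsoid method therefore finds, in polynomial time, a rational $r\in L$ that minimizes it to within $\eps$. The algorithm does this for $\Phi$ in part (i) and for $\Psi$ in part (ii), and rounds $r$ by \eqref{eq:round}. Its expected value under $c$ is at least $c\cdot g(r)$.

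(i) By Lemma~\ref{lma:diag},
\[
\Phi(s,s)=\sum_j\big[c_j^-\xi(s_j)+\Delta_j\zeta(s_j)\big]\le0\qquad\forall s\in L .
\]
Thus $\min_r\max_s\Phi=\max_s\min_r\Phi\le0$, and the computed $r$ has $\Phi(r,p^*)\le\eps$. From \eqref{eq:lower}, \eqref{eq:round} and $d(p^*)\ge0$ we get $d(p^*)\cdot g(r)-c^-\cdot p^*\le\ZR$. Hence $\Psi(r,p^*)\le\mu\ZR+\eps$. Now average \eqref{eq:psi} over a mixed strategy with marginal vector $p^*$, and use \eqref{eq:pstar}. For every $c\in\mc I$ this gives
\[
c\cdot g(r)\ \ge\ \rho\,c\cdot p^*-\mu\ZR-\eps\ \ge\ \rho F^*(c)-(\rho+\mu)\ZR-\eps .
\]
Finally, $\rho+\mu\le2(e-1)/(e+1)<1$.

(ii) Given $s\in L$, let $r'=(2p^*+s)/3\in L$. Apply Lemma~\ref{lma:off} to each coordinate, multiplying its first inequality by $c_j^-$ and its second by $\Delta_j$. Summing, and using \eqref{eq:lower} and \eqref{eq:round} again, we obtain
\[
\Psi(r',s)\le\rho\big[d(p^*)\cdot g(s)-c^-\cdot p^*\big]\le\rho\ZR .
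\]
By the minimax theorem, the computed $r$ has $\Psi(r,s)\le\rho\ZR+\eps$ for all $s\in L$. Taking for $s$ an optimal solution under $c$, equation \eqref{eq:psi} gives $c\cdot g(r)\ge\rho F^*(c)-\rho\ZR-\eps$.
\end{proof}

\section{Hardness of Approximation}\label{sec:hard}

Our reductions combine $N$ Boolean formulas into one instance. If exactly one formula is satisfiable, it supplies a solution of small regret. An algorithm that beats the threshold must then do well in a scenario associated with that formula. The following lemma shows that this is enough to decide satisfiability.

\begin{lma}\label{lma:red}
Fix $\rho,\beta$, an integer $N\ge1$, and constants $\sigma<\sigma'$. Suppose that from any formulas $\varphi_1,\dots,\varphi_N$ one can build in polynomial time an instance, vectors $c^1,\dots,c^N\in\mc C$, and numbers $m_i\ge1$ with $F^*(c^i)\le2m_i$, such that:
\begin{enumerate}
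\item[(a)] if no formula is satisfiable, every mixed strategy has $\E\,c^i(T)\le\sigma m_i$ for some $i$;
\item[(b)] if $\varphi_\ell$ is the only satisfiable formula, then $\rho F^*(c^\ell)-\beta\ZR\ge\sigma'm_\ell$.
\end{enumerate}
Then there is no $(\rho,\beta)$-robust algorithm for these instances unless $\NP=\RP$.
\end{lma}
\begin{proof}
We may take $\sigma$ and $\sigma'$ rational. Run the supposed algorithm repeatedly with $\eps=(\sigma'-\sigma)/4$, and estimate each $\E\,c^i(T)/m_i$ to within $\eps$. Polynomially many runs make the failure probability exponentially small. If all estimates exceed $\sigma+\eps$, then some formula is satisfiable by (a). Otherwise we find an $i$ with $\E\,c^i(T)/m_i\le\sigma+2\eps<\sigma'-\eps$. By (b), $\varphi_i$ is then not the unique satisfiable formula among the $N$.

Let $\varphi$ be a formula with at most one satisfying assignment. Keep a list of restrictions of $\varphi$, initially $\varphi$ alone. For each variable in turn, replace every member by its two restrictions. While the list has at least $N$ members, apply the test above to $N$ of them, and either accept or discard the indicated formula. At most one member is satisfiable, so a satisfiable member is never discarded. The list never has more than $2N$ members. When all variables are fixed, accept if some member is true.

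This decides $\varphi$ with bounded error in polynomial time. Valiant and Vazirani \cite{vv} proved that such an algorithm, for formulas with at most one satisfying assignment, implies $\NP=\RP$.
\end{proof}

We take $m_i=1$ unless stated otherwise.

\subsection{General Nominal Problems}

\begin{thm}\label{thm:hardgen}
For every rational $\alpha\in(0,1)$ there is a nominal problem with an $\alpha$-approximation algorithm for which the following hold, unless $\NP=\RP$.
\begin{enumerate}
\item[(i)] For each fixed number $k$ of scenarios and each constant $\beta$, there is no $(\rho,\beta)$-robust algorithm with $\rho>\alpha_k$.
\item[(ii)] For interval uncertainty, a $(\rho,\beta)$-robust algorithm exists if and only if $\rho\le\min\{\alpha^2,\alpha\beta\}$.
\end{enumerate}
\end{thm}
\begin{proof}
Write $\alpha=a/m$ with positive integers $a,m$. An instance is a list of formulas $\varphi_1,\dots,\varphi_N$ on a common set $Y$ of variables. The items are the variables together with disjoint blocks $B_1,\dots,B_N$ of size $m$. A feasible set has the form $W\cup R$, with $W\subseteq Y$ and $R\subseteq B_i$ for some $i$. We require that either $|R|\le a$, or setting exactly the variables in $W$ to true satisfies $\varphi_i$. Feasibility can be checked in polynomial time. Taking all of $Y$ and the $a$ heaviest items of the heaviest block is an $\alpha$-approximation.

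In the instances below the variables have weight zero. For a mixed strategy, let $t_i$ be the probability that it uses block $B_i$, where an empty $R$ is assigned to any one block. If $\varphi_\ell$ is the only satisfiable formula, let $T^*$ be a feasible set containing $B_\ell$.

(i) Let $N=k$, let $M$ be a large integer, and put $m_i=M^i$. Scenario $c^i$ gives total weight $M^i$ to $B_i$, total weight $\alpha M^i$ to each earlier block, and zero to later blocks. Weights are uniform within a block.

Suppose that no formula is satisfiable, and put $S_i=t_1+\dots+t_i$. Then $\E\,c^i(T)\le\alpha(t_i+\alpha S_{i-1})M^i$. If this bound exceeded $\alpha_kM^i$ for every $i$, we would have $S_i>\alpha_k/\alpha+(1-\alpha)S_{i-1}$ for every $i$. Induction would give $S_k>1$, a contradiction. So (a) holds with $\sigma=\alpha_k$.

Suppose that only $\varphi_\ell$ is satisfiable. Then $T^*$ is optimal in scenario $\ell$, with value $M^\ell$. It is also optimal in each scenario $i>\ell$, with value $\alpha M^i$. In each scenario $i<\ell$ its regret is at most $M^{\ell-1}$. So (b) holds with $\sigma'=\rho-\beta/M$, which exceeds $\sigma$ for large $M$.

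(ii) Existence follows from Theorem~\ref{thm:int} and scaling. For the converse, let $c^i$ take the upper bounds on $B_i$ and the lower bounds elsewhere. Note that some $i$ has $t_i\le1/N$.

If $\rho>\alpha^2$, give each block item the interval $[\alpha/m,1/m]$. Then (a) holds with $\sigma=\alpha^2+1/N$. In case (b), $T^*$ always has value at least $\alpha$, while a solution using another block has value at most $\alpha$. Thus $\ZR=0$ and $F^*(c^\ell)=1$, and we take $\sigma'=\rho$.

If $\rho>\alpha\beta$, use the intervals $[0,1/m]$. Then (a) holds with $\sigma=1/N$. In case (b), $T^*$ has regret at most $\alpha$, and we take $\sigma'=\rho-\alpha\beta$.

In both cases $\sigma<\sigma'$ for large $N$.
\end{proof}

\subsection{Maximum Coverage}

We use the following form of Feige's theorem. The \emph{measure} of a subset of a finite universe is the fraction of points it contains.

\begin{prp}[{\cite{feige}; \cite[Proposition~3.2]{efs}}]\label{prp:feige}
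For all constants $M>1$ and $0<\delta<1/e$, there is a polynomial time reduction from a formula $\varphi$ to an integer $K$ and a system of sets, each of measure $1/K$, with the following properties. If $\varphi$ is satisfiable, some $K$ sets cover the universe. Otherwise, for every $b\le M$, any $bK$ sets leave measure at least $e^{-b}-\delta$ uncovered.
\end{prp}

Choose $M$ with $e^{-M}\le\delta$, so that the last bound holds for all $b\ge0$. Apply the reduction to $\varphi_1,\dots,\varphi_N$, obtaining integers $K_1,\dots,K_N$. Put $K=\prod_iK_i$, and replace the $i$th system by $K/K_i$ disjoint copies of itself. By convexity of $e^{-b}$, every system now has the stated properties for the common value $K$.

Let $\Omega_i$ be the universe of the $i$th system, and let $\Omega=\Omega_1\times\dots\times\Omega_N$. This has polynomial size because $N$ is constant. A set $A$ of system $i$ defines the set $\{\omega\in\Omega:\omega_i\in A\}$, which we call a set of \emph{type} $i$.

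Suppose we select $b_iK$ sets of type $i$, counting repetitions, and they leave measure $u_i$ of $\Omega_i$ uncovered. The sets with types in $J\subseteq\{1,\dots,N\}$ then leave measure $\prod_{i\in J}u_i$ of $\Omega$ uncovered. We have
\begin{equation}\label{eq:prod}
u_i\ge1-b_i,\qquad\quad
\prod_{i\in J}u_i\ \ge\ \exp\Big(-\sum_{i\in J}b_i\Big)-N\delta\quad\text{if $\varphi_i$ is unsatisfiable for all }i\in J .
\end{equation}
The second bound holds because, in a product of numbers in $[0,1]$, lowering one factor by at most $\delta$ lowers the product by at most $\delta$.

\begin{thm}\label{thm:hardcov}
Let $w\ge0$ be rational or infinite, let $\rho>\rho_w$, and let $\beta$ be any constant. Unless $\NP=\RP$, maximum coverage with intervals of width at most $w$ has no $(\rho,\beta)$-robust algorithm.
\end{thm}
\begin{proof}
First let $w>1/(e-1)$. Choose a rational $U\in(0,1/e)$ and put $V=U/w$, so that $V=0$ if $w=\infty$. As $U\to1/e$, the ratio $(1-U+V)/(1+U+V)$ tends to $\rho_w$. We can therefore fix $U$ and $N$ with
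\[
\sigma:=1-U+V+U/N\ <\ \rho\,(1+U+V)=:\sigma' .
\]
Then fix $\delta>0$ with $N\delta\le1/e-U$.

The items are the points of $\Omega$, each with the certain weight $1/|\Omega|$, and $K$ \emph{tokens} for each type. Each token has the interval $[V/K,(V+U)/K]$, so the width is at most $w$. An available set consists of any set of type $i$ together with any one token of type $i$. A solution selects $K$ available sets, so $\sum_ib_i=1$. Let $c^i$ take the upper bounds on the tokens of type $i$ and the lower bounds on the other tokens. Then $F^*(c^i)\le1+U+V\le2$.

Suppose that no formula is satisfiable. By \eqref{eq:prod}, every solution leaves measure at least $U$ of $\Omega$ uncovered, so $c^i(T)\le1-U+V+Ub_i$. Some $i$ has $\E\,b_i\le1/N$, which proves (a).

Suppose that only $\varphi_\ell$ is satisfiable. Let $T^*$ cover all of $\Omega$ and all tokens of type $\ell$. We claim that $T^*$ is optimal for every $c\in\mc I$. Let $T$ be any solution and put $b=1-b_\ell$. The set $T\setminus T^*$ consists of at most $bK$ tokens, so
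\[
c(T\setminus T^*)\le b\,(V+U).
\]
On the other hand, $T$ misses at least $bK$ tokens of type $\ell$. By \eqref{eq:prod}, it also misses a part of $\Omega$ of measure
\[
u_\ell\prod_{i\ne\ell}u_i\ \ge\ b\,(e^{-b}-N\delta)\ \ge\ bU .
\]
Hence $c(T^*\setminus T)\ge bV+bU$, which proves the claim. Thus $\ZR=0$ and $F^*(c^\ell)=1+U+V$, so (b) holds and Lemma~\ref{lma:red} applies.

For $w\le1/(e-1)$ we have $\rho>1-1/e$. Omit the tokens, and use the same argument with $\sigma=1-U$ and $\sigma'=\rho$.
\end{proof}

The proof uses the algorithm's guarantee only on instances where a single solution is optimal for all weights in the box. The hardness therefore persists under that promise.

\begin{coro}
Unless $\NP=\RP$, maximum coverage with unrestricted intervals has a $(\rho,\beta)$-robust algorithm if and only if $\rho\le\min\{(e-1)/(e+1),\,\beta\}$.
\end{coro}
\begin{proof}
By Theorem~\ref{thm:cov}(ii), scaling, and Theorem~\ref{thm:hardcov}, it remains to show that $\rho\le\beta$ is necessary. Take $n$ singleton sets, $K=1$, and intervals $[0,1]$. Then $\ZR\le1$, and some item is chosen with probability at most $1/n$. Giving weight one to this item alone shows that $1/n\ge\rho-\beta-\eps$. Let $n\to\infty$ and $\eps\to0$.
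\end{proof}

A small change to the problem makes the full square unavoidable. In \emph{typed coverage}, each set has a type. A solution selects $K$ sets and assigns each covered point to the type of one selected set containing it. The items are the pairs (point, type). For example, a client may be served by one of several kinds of facility and value each kind differently.

\begin{thm}
For interval uncertainty, typed coverage has a $((1-1/e)^2,\,1-1/e)$-robust algorithm. Unless $\NP=\RP$, it has no $(\rho,\beta)$-robust algorithm with $\rho>(1-1/e)^2$ and constant $\beta$, even for width at most $1/(e-1)$.
\end{thm}
\begin{proof}
Put $\alpha=1-1/e$. For fixed weights, the value of the best assignment is a monotone submodular function of the selected sets. The greedy algorithm is therefore an $\alpha$-approximation \cite{nwf}, and Theorem~\ref{thm:int} applies.

For hardness, use the typed sets on $\Omega$ constructed above. Give every item the interval $[\theta/|\Omega|,1/|\Omega|]$, for a rational $\theta\in[\alpha,\alpha+\delta]$. The width is at most $1/\alpha-1=1/(e-1)$. Let $c^i$ take the upper bounds on type $i$ and the lower bounds elsewhere.

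If no formula is satisfiable, at most measure $\alpha+N\delta$ is covered, and some type is assigned expected measure at most $1/N$. So (a) holds with $\sigma=\theta(\alpha+N\delta)+1/N$.

If only $\varphi_\ell$ is satisfiable, then $T^*=\Omega\times\{\ell\}$ is feasible and $F^*(c^\ell)=1$. For any solution $T$, put $b=1-b_\ell$ and $u=\prod_{i\ne\ell}u_i\ge e^{-b}-N\delta$. The points covered by types other than $\ell$ have measure $1-u$. Those covered only by type $\ell$ have measure at most $u(1-b)$. The difference $c(T)-c(T^*)$ is largest when type $\ell$ has its lower bounds and the other types have their upper bounds. Hence
\begin{align*}
c(T)-c(T^*)&\le(1-u)+\theta u(1-b)-\theta\\
&\le e^{-b}\big[(1-\theta)(e^b-1)-\theta b\big]+N\delta\ \le\ N\delta .
\end{align*}
The last step uses $e^b-1\le(e-1)b$ and $(1-\theta)(e-1)\le\theta$. So $\ZR\le N\delta$, and (b) holds with $\sigma'=\rho-\beta N\delta$. Choosing $N$ large and then $\delta$ small gives $\sigma<\sigma'$.
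\end{proof}

Thus at width $1/(e-1)$, where maximum coverage still keeps its nominal factor, typed coverage has already lost the full square. We finish by showing that mixed strategies cannot be replaced by single solutions.

\begin{prp}
Let $\rho>0$ and $\beta\ge0$. Unless $\mathsf P=\NP$, no deterministic polynomial time algorithm for maximum coverage with intervals $[0,1]$ returns a solution $T$ with $c(T)\ge\rho F^*(c)-\beta\ZD$ for all $c\in\mc I$.
\end{prp}
\begin{proof}
If $K$ sets cover all items, then $\ZD=0$. A solution that misses an item then violates the inequality when this item has weight one and all others have weight zero. The algorithm would therefore decide the set cover problem.
\end{proof}

\section{Conclusion}\label{sec:conc}

For 0-1 maximization with nonnegative weights, approximability carries over to randomized minmax regret. A factor $\alpha$ becomes $\alpha^2$ under intervals and $\alpha_k$ under $k$ scenarios, and these losses are unavoidable in general unless $\NP=\RP$. Under the same assumption, the exact factor for maximum coverage with intervals of width $w$ is $\rho_w$.

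Our results do not cover minimization with nonnegative costs. Under intervals, the adversary's objective there has the form $c^+\cdot p-\min_xd\cdot x$. The error of an approximate solver can then be of order $c^+\cdot p$, which the realized cost $c\cdot p$ does not bound, so the proof of Theorem~\ref{thm:int} does not transfer.

Among maximization problems, maximum cut is a natural next case. Theorem~\ref{thm:int} places its threshold between the nominal factor and its square, and we do not know the exact value. We also do not know the least $\beta$ that can accompany $\alpha_k$ for a fixed number $k\ge2$ of scenarios.

\begin{thebibliography}{99}
\bibitem{bks} R. Beigel, M. Kummer and F. Stephan. Approximable sets. \emph{Information and Computation} 120 (1995).
\bibitem{cv} R. Carr and S. Vempala. Randomized metarounding. \emph{Random Structures \& Algorithms} 20 (2002).
\bibitem{dry} S. Dughmi, T. Roughgarden and Q. Yan. From convex optimization to randomized mechanisms: toward optimal combinatorial auctions. \emph{STOC} 2011.
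\bibitem{elb} K. Elbassioni. Some black-box reductions for objective-robust discrete optimization problems based on their LP-relaxations. arXiv:1907.06786.
\bibitem{efs} T. Ezra, M. Feldman and M. Schlesinger. On the (in)approximability of combinatorial contracts. \emph{ITCS} 2024. arXiv:2311.18425.
\bibitem{feige} U. Feige. A threshold of $\ln n$ for approximating set cover. \emph{Journal of the ACM} 45 (1998).
\bibitem{gmp} A. Ganesh, B. M. Maggs and D. Panigrahi. Robust algorithms for TSP and Steiner tree. \emph{ICALP} 2020. arXiv:2005.08137.
\bibitem{gs} H. Gilbert and O. Spanjaard. A double oracle approach for minmax regret optimization problems with interval data. arXiv:1602.01764.
\bibitem{gls} M. Gr\"otschel, L. Lov\'asz and A. Schrijver. \emph{Geometric Algorithms and Combinatorial Optimization}. Springer, 1988.
\bibitem{kz} A. Kasperski and P. Zieli\'nski. An approximation algorithm for interval data minmax regret combinatorial optimization problems. \emph{Information Processing Letters} 97 (2006).
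\bibitem{ks} Y. Kawase and H. Sumita. Randomized strategies for robust combinatorial optimization. \emph{AAAI} 2019. arXiv:1805.07809.
\bibitem{kmn} R. Klasing, T. M\"omke and \'E. Naquin. A reusable framework for robust approximation algorithms in the interval uncertainty model. arXiv:2609.11621.
\bibitem{ls} R. Lavi and C. Swamy. Truthful and near-optimal mechanism design via linear programming. \emph{Journal of the ACM} 58 (2011).
\bibitem{mjc} A. Mastin, P. Jaillet and S. Chin. Randomized minmax regret for combinatorial optimization under uncertainty. arXiv:1401.7043.
\bibitem{nwf} G. L. Nemhauser, L. A. Wolsey and M. L. Fisher. An analysis of approximations for maximizing submodular set functions I. \emph{Mathematical Programming} 14 (1978).
\bibitem{vv} L. G. Valiant and V. V. Vazirani. NP is as easy as detecting unique solutions. \emph{Theoretical Computer Science} 47 (1986).
\bibitem{wilder} B. Wilder. Equilibrium computation and robust optimization in zero sum games with submodular structure. \emph{AAAI} 2018. arXiv:1710.00996.
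\end{thebibliography}

\end{document}
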